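# Optimal generalisation bounds for kernel Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel Canonical Correlation Analysis learns one projection for each of two views of an object, so that the projected views agree. For bounded kernels, Hardoon and Shawe-Taylor bounded the disagreement on new data by the training disagreement plus a term governed by a Frobenius norm of the weights. This paper replaces that term by one that depends on the whole spectrum of the weights and shrinks with the disagreement itself. The new bound needs only a second moment of the kernel diagonal. For bounded kernels it is computable from the sample, and it is optimal up to an absolute constant, jointly in the spectrum, the training error, the sample size and the confidence. We also find the best leading constants for a bound of the original form: the constants 4 and 3 become $1/\sqrt2$ and 1.

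**Keywords** Canonical Correlation Analysis · Kernel methods · Matrix concentration · Lower bounds

## 1 Introduction

Canonical Correlation Analysis (CCA) goes back to Hotelling (1936). Given two views of an object, it looks for linear features of one view that are strongly correlated with linear features of the other. Its kernel version, KCCA (Akaho 2001; Bach and Jordan 2002), is flexible enough to correlate unrelated views perfectly on a training sample, so one must ask how much of the observed agreement survives on new data. Consistency and rates for regularised estimators were obtained by Fukumizu et al. (2007), Fan and Lian (2016) and Ullah and Arora (2023). Those results compare a particular estimator with the population solution. Our subject is a guarantee that holds for all weights, however they were computed.

Hardoon and Shawe-Taylor (2009, Theorem 6) gave such a guarantee for the pattern function $g(x)=\|W_a'\phi_a(x)-W_b'\phi_b(x)\|^2$. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $W_a'W_a+W_b'W_b$, and suppose $\kappa(x)=\kappa_a(x,x)+\kappa_b(x,x)\le R$. They showed that, with probability $1-\delta$ over a sample of size $\ell$, normalised weights with $\sum_j\mu_j^2\le A^2$ satisfy

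$$\mathbb E[g]-\hat{\mathbb E}[g]\le \frac{4A}{\ell}\sqrt{\sum_{i=1}^\ell\kappa(x_i)^2}+3RA\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{1}$$

This bound gains nothing from a small training error, which is what CCA aims for. General bounds that do gain were proved by Srebro et al. (2010) and, for several outputs, by Reeve and Kabán (2020), at the cost of logarithmic factors. For quadratic functions, the best approach we know applies an operator Bernstein inequality (Tropp 2012; Minsker 2017; Martinez-Taboada and Ramdas 2026) to a regularised covariance operator, as in Rudi et al. (2013). It gives a gap of order

$$\sqrt{\beta\,\hat{\mathbb E}[g]}+\beta,\qquad \beta=\frac{R\ln(e\ell/\delta)}{\ell}\sum_j\mu_j.\tag{2}$$

Neither bound implies the other, and we shall see that both can be too large by a power of $\ell$ at once. One can apply them to separate parts of the spectrum, but the result inherits the logarithmic factor in (2).

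In this paper we show that the right measure of complexity is

$$H(s)=\sum_{j=1}^k\mu_j\ln\Big(1+\frac{\mu_j}{s}\Big)+\mu_1\ln\frac4\delta ,\tag{3}$$

evaluated at a scale $s$ set by the error. The resulting bound does not require bounded kernels and implies both (1) and (2) up to absolute constants. A lower bound matches it spectrum by spectrum, with no logarithmic gap. We also determine the best leading constants in (1). A routine variance computation lowers the constant 4 to 1, and we show that the optimal value is $1/\sqrt2$.

Several ingredients have precedents. Huang (2018) used exterior algebra to obtain dimension-dependent bounds on sums of extreme eigenvalues. Our variational step is of the PAC-Bayesian kind, which Oliveira (2016) and Catoni and Giulini (2017) applied to quadratic forms under moment assumptions. A spectral regulariser interpolating between quadratic and entropic behaviour, as (3) does, appears in online learning (Ghai et al. 2020). What we add is a determinant inequality in which the dimension cancels exactly, together with the bounds and the lower bound constructions.

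Section 2 collects the results we quote, and Sect. 3 fixes the CCA setting. The upper bounds are proved in Sect. 4 and shown to be tight in Sect. 5. Section 6 concludes.

## 2 Background results

The sample $x_1,\dots,x_\ell$ is drawn i.i.d. from a distribution $\mathcal D$. We write $\mathbb E$ for expectation and $\hat{\mathbb E}$ for the sample average. A prime denotes the transpose, $\preceq$ the semidefinite order, $B_+$ the positive part of a symmetric operator $B$, and $\|\cdot\|_F$ the Frobenius norm.

For $q\in(0,1)$ and $p\in[0,1]$ put

$$f_q(w)=\ln(1-q+qe^w),\qquad \mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

The function $f_q$ is convex, $|f_q(w)|\le|w|$, and by convex duality

$$pw\le \mathrm{kl}(p\|q)+f_q(w).\tag{4}$$

**Definition 1** For a symmetric $m\times m$ matrix $B$, let $\Gamma(B)$ be the operator on the exterior algebra $\bigoplus_{r=0}^m\Lambda^r\mathbb R^m$ given by

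$$\Gamma(B)(u_1\wedge\dots\wedge u_r)=\sum_{i=1}^r u_1\wedge\dots\wedge Bu_i\wedge\dots\wedge u_r.$$

The map $\Gamma$ is linear. Wedge products of orthonormal eigenvectors of $B$ form an orthonormal eigenbasis of $\Gamma(B)$, whose eigenvalues are therefore the $2^m$ subset sums of those of $B$. Consequently

$$\operatorname{Tr}e^{\Gamma(B)}=\det(I+e^B),\qquad \Gamma(yy')\succeq0,\qquad \Gamma(yy')^2=\|y\|^2\,\Gamma(yy').\tag{5}$$

The next result is Corollary 3.3 of Tropp (2012), a consequence of Lieb's concavity theorem, applied to each summand in turn.

**Theorem 2** *If $B$ is a fixed symmetric matrix and $Y_1,\dots,Y_\ell$ are independent bounded random symmetric matrices, then*

$$\mathbb E\operatorname{Tr}\exp\Big(B+\sum_iY_i\Big)\le\operatorname{Tr}\exp\Big(B+\sum_i\ln\mathbb Ee^{Y_i}\Big).$$

If $\mathbb Ee^{Y_i}\preceq I+G$ for all $i$, the right side is at most $\operatorname{Tr}\exp(B+\ell G)$. Indeed $I+G\preceq e^G$, and both the logarithm and the trace exponential are monotone.

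**Theorem 3** (McDiarmid 1989) *If a function $Z$ of the sample changes by at most $c$ when one point is replaced, then $Z\le\mathbb EZ+c\sqrt{\ell\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

The lower bounds use two further facts.

**Theorem 4** (i) (Greenberg and Mohri 2014) *A binomial variable with $\ell$ trials and success probability greater than $1/\ell$ is at least its mean with probability at least $1/4$.*

(ii) (Joag-Dev and Proschan 1983) *The counts $n_1,\dots,n_m$ of distinct cells of a multinomial distribution satisfy $\mathbb P(n_i>c_i\text{ for all }i)\le\prod_i\mathbb P(n_i>c_i)$ for all real $c_i$.*

## 3 Canonical Correlation Analysis

Let $\phi_a,\phi_b$ be fixed feature maps into separable Hilbert spaces $F_a,F_b$, with kernels $\kappa_a,\kappa_b$. Put $C_{st}=\hat{\mathbb E}[\phi_s\phi_t']$ for $s,t\in\{a,b\}$. The weights $W_a,W_b$ have columns $w_a^j,w_b^j$, $j=1,\dots,k$. We call them *normalised* if

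$$w_a^{j\prime}C_{aa}w_a^j=w_b^{j\prime}C_{bb}w_b^j=1\quad\text{for all }j,$$

which is the hypothesis under which (1) was stated. CCA seeks normalised weights with large correlations $\rho_j=w_a^{j\prime}C_{ab}w_b^j$. If the weights are normalised and $\kappa\le R$, then

$$\hat{\mathbb E}[g]=2\sum_j(1-\rho_j)\le4k,\qquad 2k=\hat{\mathbb E}\big[\|W_a'\phi_a\|^2+\|W_b'\phi_b\|^2\big]\le R\mu_1.\tag{6}$$

Our upper bounds hold for all weights, and our lower bounds are attained by normalised ones.

Join the views into $z=(\phi_a,-\phi_b)\in F=F_a\oplus F_b$, so that $\|z\|^2=\kappa$, and stack $W_a,W_b$ into $W$. Then $g=z'Mz$ with $M=WW'$. The non-zero eigenvalues of $M$ are the non-zero $\mu_j$, and we call $(\mu_j)$ the *spectrum* of $W$.

We assume throughout that $0<\mathbb E[\kappa^2]<\infty$, and define

$$\Sigma=\mathbb E[zz'],\qquad\hat\Sigma=\hat{\mathbb E}[zz'],\qquad\Omega=\mathbb E[\kappa zz'],$$

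$$T=\operatorname{Tr}\Omega=\mathbb E[\kappa^2],\qquad V=\operatorname{Tr}(M\Omega)=\mathbb E[\kappa g]\le\mu_1T.$$

The quantity to be bounded is

$$\Delta=\mathbb E[g]-\hat{\mathbb E}[g]=\operatorname{Tr}\big(M(\Sigma-\hat\Sigma)\big).$$

Note that $H(s)$ is non-increasing in $s$, while $sH(s)$ is non-decreasing and tends to 0 as $s\to0$. Such products are read as 0 at $s=0$.

## 4 CCA convergence analysis

A bound on the largest eigenvalue of $\Sigma-\hat\Sigma$ charges every direction of $W$ the worst possible deviation. To avoid this we control all eigenvalues jointly, through a determinant.

**Lemma 5** *Let $y\in F$ and $\xi\in[0,1/2]$ be functions of $x$, with $\|y\|\le1$. Put*

$$X=\ell(\mathbb E-\hat{\mathbb E})[yy']-\tfrac{2\ell}3\,\mathbb E[\|y\|^2yy'],\qquad \zeta=-\ell(\mathbb E-\hat{\mathbb E})[\xi]-\tfrac{2\ell}3\,\mathbb E[\xi^2].$$

*Then $\mathbb E\exp(\zeta+\operatorname{Tr}f_q(X))\le1$ for every $q\in(0,1)$.*

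*Proof* First let $F=\mathbb R^m$, and set $Y=\xi I-\Gamma(yy')$. By (5), $Y\preceq I/2$ and $Y^2\preceq\xi^2I+\|y\|^2\Gamma(yy')$. Since $e^w\le1+w+\frac23w^2$ for $w\le1/2$, we have $\mathbb Ee^Y\preceq I+G$, where

$$G=\mathbb E\big[\xi+\tfrac23\xi^2\big]I+\Gamma\big(\mathbb E\big[-yy'+\tfrac23\|y\|^2yy'\big]\big).$$

Let $e^\gamma=q/(1-q)$ and apply Theorem 2 with $B=\Gamma(\gamma I)-\ell G$ and $Y_i=Y(x_i)$. Because $B+\sum_iY_i=\zeta I+\Gamma(\gamma I+X)$, we obtain from (5)

$$\mathbb E\big[e^\zeta\det(I+e^\gamma e^X)\big]\le(1+e^\gamma)^m=(1-q)^{-m}.$$

Multiplication by $(1-q)^m$ gives the claim, since $\exp\operatorname{Tr}f_q(X)=\det(I+q(e^X-I))$.

For general $F$, replace $y$ by its projection onto the first $m$ vectors of an orthonormal basis, keeping $\xi$. The resulting operators converge to $X$ in trace norm for every sample. The Fredholm determinant $\det(I+q(e^X-I))$ is continuous in that norm (Simon 2005, Chap. 3), so Fatou's lemma completes the proof. □

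We now test $X$ against an operator that differs from $qI$ only in finitely many directions. The scalar $\xi$ will cancel the fluctuation contributed by all the other directions. Let $T_d$ be the sum of all but the $d$ largest eigenvalues of $\Omega$, so that $T_0=T$.

**Proposition 6** *Fix $\theta,v>0$, $s\in(0,1]$ and an integer $d\ge0$. With probability at least $1-e^{-v}$, every $W$ with $\mu_1\le1$ satisfies*

$$\Delta\le\theta(V+sT_d)+\frac{2}{\ell\theta}\Big(\sum_j\mu_j\ln\Big(1+\frac{\mu_j}s\Big)+sd+v\Big).$$

*Proof* Let $q=s/(1+s)\le1/2$, and let $Q$ project onto the orthogonal complement of $d$ leading eigenvectors of $\Omega$. Take

$$y=\min(\theta,1/\kappa)^{1/2}z,\qquad \xi=q\|Qy\|^2.$$

By Lemma 5 and Markov's inequality, $\zeta+\operatorname{Tr}f_q(X)\le v$ with probability at least $1-e^{-v}$. We work on this event, which does not involve $W$.

Put $P=qQ+(1-q)M$. It has an orthonormal eigenbasis $(u_n)$ with eigenvalues $p_n\in[0,1]$, all but finitely many equal to $q$. By (4) and Jensen's inequality $f_q(u_n'Xu_n)\le u_n'f_q(X)u_n$,

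$$\zeta+\operatorname{Tr}(PX)\le\sum_n\mathrm{kl}(p_n\|q)+v.\tag{7}$$

We first bound the right side. Since $P-qI=(1-q)M-q(I-Q)$, at most $d$ of the $p_n$ lie below $q$. Each of these contributes at most $\mathrm{kl}(0\|q)=\ln(1+s)\le s$. At most $k$ of the $p_n$ exceed $q$, and the $j$th largest is at most $q+(1-q)\mu_j$. For $p=q+(1-q)\mu$ with $0\le\mu<1$, direct expansion gives

$$\mathrm{kl}(p\|q)+(1-\mu)\,\mathrm{kl}(q\|p)=\mu\ln(1+\mu/s).$$

Thus $\mathrm{kl}(p\|q)\le\mu\ln(1+\mu/s)$, and this extends to $\mu=1$ by continuity. As $\mathrm{kl}(\cdot\|q)$ increases on $[q,1]$,

$$\sum_n\mathrm{kl}(p_n\|q)\le\sum_j\mu_j\ln(1+\mu_j/s)+sd.$$

For the left side of (7), the identity $y'Py=\xi+(1-q)y'My$ gives

$$\zeta+\operatorname{Tr}(PX)=\ell(1-q)(\mathbb E-\hat{\mathbb E})[y'My]-\tfrac{2\ell}3\,\mathbb E\big[\|y\|^2y'Py+\xi^2\big].$$

From $\theta-\theta^2\kappa/4\le\min(\theta,1/\kappa)\le\theta$ and $g\ge0$ we get

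$$(\mathbb E-\hat{\mathbb E})[y'My]\ge\theta\Delta-\theta^2V/4,$$

$$\mathbb E\big[\|y\|^2y'Py+\xi^2\big]\le\theta^2\big((1-q)V+q(1+q)T_d\big).$$

Insert these estimates into (7) and divide by $\ell\theta(1-q)$. The result follows from $\frac14+\frac23\le1$, $\frac23(1+q)\le1$, $q/(1-q)=s$ and $1/(1-q)\le2$. □

The main theorem follows because the cost of tuning $s$ and $\theta$ to $W$ is covered by the complexity term itself.

**Theorem 7** *Let $\delta\in(0,1)$ and suppose $0<T=\mathbb E[\kappa^2]<\infty$. With probability at least $1-\delta$, simultaneously for all $k$ and all weights $W_a,W_b$,*

$$\mathbb E[g]\le\hat{\mathbb E}[g]+7\sqrt{\frac V\ell\left(\sum_{j=1}^k\mu_j\ln\Big(1+\frac{\mu_jT}{V}\Big)+\mu_1\ln\frac4\delta\right)},\qquad V=\mathbb E[\kappa g].\tag{8}$$

*Proof* The claim is $\Delta\le7\sqrt{VH(V/T)/\ell}$. It is invariant under a common rescaling of the kernels and under rescaling of the weights, so take $T=1$ and $\mu_1=1$. If $V=0$ then $\mathbb E[g]=0$, so assume $0<V\le1$.

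For integers $i\ge0$ and $n\ge1$, apply Proposition 6 with

$$d=0,\qquad s=2^{-i},\qquad v=\ln(2^{i+n+1}/\delta),\qquad\theta=\sqrt{2v/(\ell s)}.$$

The failure probabilities sum to $\delta$.

Given $W$, choose $i$ with $V\le s<2V$, and let $h=\sum_j\mu_j\ln(1+\mu_j/V)$. Then $h>\ln(1/V)\ge i\ln2$, so some $n\ge1$ satisfies $(i+n-1)\ln2<h\le(i+n)\ln2$. For this pair, $h\le v\le H(V)$. Since $s\ge V$, the sum in Proposition 6 is at most $h$. Therefore

$$\Delta\le\theta(V+s)+\frac{4v}{\ell\theta}=\sqrt{\frac{2v}\ell}\Big(\frac V{\sqrt s}+3\sqrt s\Big)\le7\sqrt{\frac{vV}\ell},$$

because the bracket increases on $[V,2V]$. □

For bounded kernels, (8) can be made computable. For $W\ne0$ let $r_*$ be the unique positive solution of $H(r_*)=\ell r_*$. For $t\ge0$ put $r=\max(r_*,t/R)$ and

$$\mathcal B(t)=R\sqrt{\frac{rH(r)}\ell}=\max\Big\{Rr_*,\ \sqrt{\frac{Rt\,H(t/R)}\ell}\Big\}.\tag{9}$$

**Corollary 8** *Suppose $\kappa\le R$, or more generally $\Omega\preceq R\Sigma$. With probability at least $1-\delta$, every $W\neq0$ and every $t\ge\hat{\mathbb E}[g]$ satisfy $\Delta\le50\,\mathcal B(t)$.*

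*Proof* We have $V\le R\,\mathbb E[g]$. Also $T\le R\,\mathbb E[\kappa]\le R\sqrt T$, so $T\le R^2$. Suppose $D=\Delta/R>0$, and put $b=\mathcal B(t)/R$. Then $b\le r$ and $\mathbb E[g]/R\le r+D$. The expression $VH(V/T)$ is non-decreasing in both $V$ and $T$, so (8) gives

$$D^2\le\frac{49(r+D)H(r+D)}\ell\le\frac{49(r+D)H(r)}\ell\le49b^2+49bD.$$

Hence $D\le50b$. □

The more general hypothesis covers, for example, centred Gaussian features with $R=3\operatorname{Tr}\Sigma$. Since all weights share one event, the regularisation parameter and $k$ may be chosen by minimising the bound, at no further cost.

We compare with the earlier results. Using $\ln(1+w)\le w$ in (8) gives

$$\Delta\le7\sqrt{\big(TA^2+\mu_1V\ln(4/\delta)\big)/\ell}.$$

For $\kappa\le R$ this implies (1) up to an absolute constant, and it remains valid for unbounded kernels. Next, for $k\le\ell$,

$$r_*\le\bar r:=\frac1\ell\Big(\sum_j\mu_j\ln\frac{e\ell}j+\mu_1\ln\frac4\delta\Big).$$

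Indeed $\bar r\ge j\mu_j/\ell$ for each $j$, so $H(\bar r)\le\ell\bar r$. For any $k$ the same argument works with $\ln(e\ell)$ in place of $\ln(e\ell/j)$. Since $\mathcal B(t)\le Rr_*+\sqrt{tRr_*}$, we recover (2).

The table gives the orders of the three bounds, in units of $R\mu_1$, in two cases. The second row uses $H(\sigma\mu_1)=O(\mu_1\sigma^{-1/3})$ for $\sigma\le1$, which follows by splitting (3) at $j=\sigma^{-4/3}$.

| Case | Bound (1) | Bound (2) | Corollary 8 |
|---|---|---|---|
| Equal $\mu_j$, $k\le\ell$, $t=0$ | $\sqrt{k\ln(2/\delta)/\ell}$ | $k\ln(e\ell/\delta)/\ell$ | $\big(k\ln(e\ell/k)+\ln(4/\delta)\big)/\ell$ |
| $\mu_j=\mu_1j^{-3/4}$, $k=\ell$, $t=R\mu_1/\sqrt\ell$, $\delta$ fixed | $\ell^{-1/2}$ | $\ell^{-5/8}\sqrt{\ln\ell}$ | $\ell^{-2/3}$ |

Proposition 6 also exploits decay of the eigenvalues $\lambda_n$ of $\Sigma$. Suppose $\Omega\preceq R\Sigma$, fix $\eta\in(0,1)$ and $s\in(0,1]$, and define the effective dimension $\mathcal N=\sum_n\min(1,\ell\eta^2\lambda_n/R)$. Take $\theta=\eta/R$, and let $d$ count the $\lambda_n$ above $R/(\ell\eta^2)$. Then $d+\ell\theta^2T_d\le\mathcal N$, so with probability at least $1-\delta$ all $W\ne0$ satisfy

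$$(1-\eta)\mathbb E[g]\le\hat{\mathbb E}[g]+\frac{2R}{\eta\ell}\big(H(s\mu_1)+s\mathcal N\mu_1\big).$$

We now turn to the constants in (1). Because $M\succeq0$, only the positive part of $\Sigma-\hat\Sigma$ matters. The usual estimate is $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le T/\ell$, and for the positive part it can essentially be halved.

**Lemma 9** *If $\kappa$ is bounded, then $\mathbb E\|(\Sigma-\hat\Sigma)_+\|_F^2\le(1+\ell^{-1/2})\,T/(2\ell)$.*

*Proof* By projection and bounded convergence we may assume that $F$ is finite dimensional. Let $\Phi(B)=\|B_+\|_F^2$. This is the squared distance from $B$ to the negative semidefinite cone, so $\Phi$ is convex and has the 2-Lipschitz gradient $2B_+$.

*Step 1.* We claim that $\psi(\tau)=z'(B+\tau zz')_+z$ is convex for all symmetric $B$ and all $z$. Heinävaara (2023) proves much more general results on the signs of derivatives of trace functions, but the rank one case has a short direct proof.

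Let $B$ have eigenvalues $b_i$, and let $c_i$ be the squared coordinates of $z$ in its eigenbasis. For a polynomial $f$,

$$\frac{d^2}{d\tau^2}\,z'f(B+\tau zz')z\Big|_{\tau=0}=2\sum_{i,j,l}f[b_i,b_j,b_l]\,c_ic_jc_l,$$

where $f[\cdot,\cdot,\cdot]$ is the second divided difference. Indeed, for $f(w)=w^n$ both sides equal

$$2\sum_{n_1+n_2+n_3=n-2}(z'B^{n_1}z)(z'B^{n_2}z)(z'B^{n_3}z).$$

The second derivative is thus non-negative when $f$ is convex on an interval containing the $b_i$, and the same argument applies at every $\tau$. On a compact interval, $w\mapsto w_+$ is the uniform limit of its Bernstein polynomials, which are convex there. This proves the claim. Consequently

$$\Phi(B+zz')-\Phi(B-zz')=2\int_{-1}^1\psi(\tau)\,d\tau\ge4z'B_+z.\tag{10}$$

*Step 2.* Let $z_i,\tilde z_i$ be copies of $z$, and let $N,\tilde N$ be Poisson with means $\tau$ and $\ell-\tau$, all independent. Put

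$$B_\tau=(2\tau-\ell)\Sigma-\sum_{i\le N}z_iz_i'+\sum_{i\le\tilde N}\tilde z_i\tilde z_i',\qquad0\le\tau\le\ell.$$

Expand $\mathbb E\Phi(B_\tau)$ over the values of $N$ and $\tilde N$. The conditional expectations and their derivatives in $\tau$ grow polynomially in these values, so we may differentiate term by term. With $z$ independent of $B_\tau$, (10) gives

$$\frac d{d\tau}\mathbb E\Phi(B_\tau)=\mathbb E\big[\Phi(B_\tau-zz')-\Phi(B_\tau+zz')+4z'(B_\tau)_+z\big]\le0.$$

Now $B_0$ has the law of $-B_\ell$, and $\Phi(B)+\Phi(-B)=\|B\|_F^2$. Hence

$$\mathbb E\Phi(B_\ell)\le\tfrac12\mathbb E\|B_\ell\|_F^2=\ell T/2.$$

*Step 3.* Let $S_n=\sum_{i\le n}(\Sigma-z_iz_i')$. Then $B_\ell=S_N+(\ell-N)\Sigma$, where $N$ is Poisson with mean $\ell$. For fixed $n$ and fixed symmetric $C$,

$$\mathbb E\Phi(S_\ell+C)\le\mathbb E\Phi(S_n+C)+(\ell-n)_+T.$$

For $n\ge\ell$ this is Jensen's inequality. For $n<\ell$ it follows from $\Phi(B+D)\le\Phi(B)+2\operatorname{Tr}(B_+D)+\|D\|_F^2$ with $D=S_\ell-S_n$. Take $C=(\ell-n)\Sigma$, average over $n=N$, and use Jensen's inequality once more:

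$$\mathbb E\Phi(S_\ell)\le\mathbb E\Phi(S_\ell+(\ell-N)\Sigma)\le\ell T/2+T\,\mathbb E(\ell-N)_+.$$

Finally, $\mathbb E(\ell-N)_+=\frac12\mathbb E|N-\ell|\le\sqrt\ell/2$, and $S_\ell$ has the law of $\ell(\Sigma-\hat\Sigma)$. □

**Theorem 10** *Suppose $\kappa\le R$. With probability at least $1-\delta$, every $W$ satisfies, with $A=\|W_a'W_a+W_b'W_b\|_F$,*

$$\Delta\le\frac{A}{\sqrt2\,\ell}\sqrt{\sum_{i=1}^\ell\kappa(x_i)^2}+RA\sqrt{\frac{\ln(1/\delta)}{2\ell}}+\frac{RA}\ell\Big(2+\sqrt{\ln\frac{\ell+1}\delta}\Big).$$

*Proof* Let $Z=\|(\Sigma-\hat\Sigma)_+\|_F$. This is the supremum of $(\mathbb E-\hat{\mathbb E})[z'Mz]$ over $M\succeq0$ with $\|M\|_F\le1$, so $\Delta\le AZ$. Each such $z'Mz$ lies in $[0,R]$, so replacing a point changes $Z$ by at most $R/\ell$. Lemma 9 and Theorem 3 show that, outside an event of probability $\delta\ell/(\ell+1)$,

$$Z\le\sqrt{\frac T{2\ell}}\Big(1+\frac1{2\sqrt\ell}\Big)+R\sqrt{\frac{\ln(1/\delta)+1/\ell}{2\ell}}\le\sqrt{\frac T{2\ell}}+R\sqrt{\frac{\ln(1/\delta)}{2\ell}}+\frac{2R}\ell.$$

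Let $v=\ln((\ell+1)/\delta)$ and $\hat T=\hat{\mathbb E}[\kappa^2]$. The lower tail Chernoff bound for variables in $[0,R^2]$ gives $T-\hat T\le R\sqrt{2Tv/\ell}$ outside an event of probability $e^{-v}$. Then $\sqrt T\le\sqrt{\hat T}+R\sqrt{2v/\ell}$. Substituting this proves the theorem, since the two failure probabilities sum to $\delta$. □

## 5 Tightness of the bounds

We test the bounds on a family of examples in which everything can be computed. Let $x\in\{0,1,2,\dots\}$ have probabilities $p(x)$ and sample frequencies $\hat p(x)$. With orthonormal vectors $e_0,e_1,\dots$, set

$$\phi_a(x)=\sqrt{R/2}\,e_x,\qquad\phi_b(0)=\phi_a(0),\qquad\phi_b(x)=-\phi_a(x)\quad(x\ne0).$$

Then $\kappa\equiv R$ and $C_{aa}=C_{bb}$. Multiplying both views by a common random sign would centre them without affecting what follows.

Take $W_a=W_b=UO/\sqrt2$, where $U$ has $k$ columns and $O$ is orthogonal. The spectrum of $W$ is that of $U'U$. Moreover $g(0)=0$, and $g(x)=R\|U'e_x\|^2$ for $x\neq0$. Every symmetric matrix is orthogonally similar to one with constant diagonal. So $O$ can be chosen to normalise $W$ whenever $\operatorname{Tr}(W_a'C_{aa}W_a)=k$, that is, whenever

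$$\hat{\mathbb E}[g]+R\,\hat p(0)\|U'e_0\|^2=4k.\tag{11}$$

By (6), normalised weights always have $\hat{\mathbb E}[g]\le4k$ and $R\mu_1\ge2k$. The conditions on $t$ and $\mu_1$ below therefore cover the feasible range, up to a factor 8 in the scale of the spectrum.

**Theorem 11** *There is an absolute constant $c_0>0$ with the following property. Let $k\le\ell$, $4e^{-\ell}\le\delta\le1/2$ and $0\le t\le4k$, and let $\mu_1\ge\dots\ge\mu_k>0$ satisfy $R\mu_1\ge16k$. Then there are kernels with $\kappa\equiv R$ and a distribution such that, with probability greater than $\delta$, some normalised $W$ with spectrum $(\mu_j)$ has*

$$\hat{\mathbb E}[g]\le t\qquad\text{and}\qquad\Delta\ge c_0\,\mathcal B(t).$$

*Proof* We use the family above.

*Step 1: from undersampled points to weights.* Suppose $\hat p(0)\ge1/2$, and let $\omega_1,\dots,\omega_k$ be distinct non-zero points with

$$\hat p(\omega_j)\le p(\omega_j)\ \text{ for all }j,\qquad R\sum_j\mu_j\hat p(\omega_j)\le t.\tag{12}$$

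For $\alpha\in[0,1/2]$, give $U$ the first column $\sqrt{\mu_1}(\sqrt{1-\alpha}\,e_{\omega_1}+\sqrt\alpha\,e_0)$ and the further columns $\sqrt{\mu_j}\,e_{\omega_j}$. The spectrum is $(\mu_j)$, and $\hat{\mathbb E}[g]\le t$. The left side of (11) is at most $4k$ at $\alpha=0$ and at least $R\mu_1/4\ge4k$ at $\alpha=1/2$. Some $\alpha$ therefore gives normalised weights, and they satisfy

$$\Delta\ge\frac R2\sum_j\mu_j\big(p(\omega_j)-\hat p(\omega_j)\big).\tag{13}$$

*Step 2: the chance of undersampling.* The hypotheses force $\ell\ge3$. A point of mass $p\le1/2$ satisfies, for $0<\epsilon\le1$,

$$\mathbb P\big(\hat p\le(1-\epsilon)p\big)\ge\tfrac1{16}e^{-2\epsilon^2\ell p}.\tag{14}$$

To see this, change the mass to $(1-\epsilon)p$. The event then has probability at least $1/4$, by Theorem 4(i) applied to the number of other observations. The likelihood ratio of the new binomial law to the old has second moment $(1+\epsilon^2p/(1-p))^\ell\le e^{2\epsilon^2\ell p}$ under the old law. The Cauchy–Schwarz inequality gives (14).

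*Step 3: parameters.* With $r$ as in (9), put

$$\nu_j=\frac{\mu_j}{\mu_1},\quad\sigma=\frac r{\mu_1},\quad h_j=\ln\Big(1+\frac{\nu_j}\sigma\Big),\quad h=\sum_j\nu_jh_j,\quad u=\ln\frac4\delta,\quad\theta=\sqrt{\frac{h+u}{\ell\sigma}}.$$

Then $\theta\le1$ and $\mathcal B(t)=R\mu_1(h+u)/(\ell\theta)$. If $\theta<1$, then $r>r_*$ and so $R\mu_1\sigma=t$. We also have $t/R\le\mu_1/4$ and $H(2\mu_1)\le\mu_1(k/2+u)\le2\ell\mu_1$. Hence $\sigma\le2$ and $h\ge\ln(3/2)$.

Let $c=1/3000$. In both cases below, all unassigned mass is placed at the point 0.

*Step 4: the case $u>11h$.* Give one point $\omega_1$ the mass $p_1=cu/(\ell\theta^2)\le c\sigma$, and take $\omega_2,\dots,\omega_k$ of mass zero. Since $u>4.4$, (14) shows that $\hat p(\omega_1)\le(1-\theta)p_1$ with probability at least $e^{-2cu}/16>4e^{-u}=\delta$.

On this event $\hat p(0)\ge1/2$. Also $R\mu_1\hat p(\omega_1)$ is zero if $\theta=1$, and at most $ct$ otherwise. So (12) holds, and (13) gives

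$$\Delta\ge\frac{cR\mu_1u}{2\ell\theta}\ge\frac c4\,\mathcal B(t).$$

*Step 5: the case $u\le11h$.* Let $a_j=\max(1,h_j)$ and $b_j=\min(1,h_j)$, so that $a_jb_j=h_j$. For each $j$ create a separate block of $n_j$ points, each of mass $p_j$, where

$$\epsilon_j=\min(1,\theta/b_j),\qquad p_j=\frac{ca_j}{\ell\epsilon_j^2},\qquad n_j=\lceil48e^{a_j}\rceil.$$

We check the total mass. If $h_j\ge1$, then $\epsilon_j=\theta$ and $e^{a_j}\le2\nu_j/\sigma$. If $h_j<1$, then $a_j=1$ and $\epsilon_j^{-2}\le1+h_j^2/\theta^2$, with $h_j\le\nu_j/\sigma$. In either case

$$e^{a_j}a_j\epsilon_j^{-2}\le e\Big(1+\frac{\nu_jh_j}{\sigma\theta^2}\Big).$$

The blocks therefore have total mass at most

$$\frac{49ce}\ell\Big(k+\frac h{\sigma\theta^2}\Big)\le98ce<\frac1{10}.$$

By Markov's inequality, $\hat p(0)\ge1/2$ with probability at least $4/5$.

Call block $j$ *good* if it contains a point of frequency at most $(1-\epsilon_j)p_j$. By (14) and Theorem 4(ii), a block fails to be good with probability at most $(1-e^{-a_j}/16)^{n_j}\le e^{-3}<1/20$. By Markov's inequality again, with probability at least $9/10$ the good blocks carry at least half of the sum

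$$\sum_j\nu_j\epsilon_jp_j\ge\frac c{\ell\theta}\sum_j\nu_ja_jb_j=\frac{ch}{\ell\theta}.$$

Both events occur with probability at least $7/10>\delta$.

In each good block let $\omega_j$ be a point of frequency at most $(1-\epsilon_j)p_j$. For the other indices take distinct points of mass zero. If $\theta=1$, every $\epsilon_j$ equals 1 and every $\hat p(\omega_j)$ vanishes. If $\theta<1$, then

$$R\sum_j\mu_j\hat p(\omega_j)\le R\mu_1\sum_{j:\epsilon_j<1}\frac{c\nu_ja_jb_j^2}{\ell\theta^2}\le\frac{cR\mu_1h}{\ell\theta^2}\le cR\mu_1\sigma\le t.$$

So (12) holds, and (13) gives

$$\Delta\ge\frac{cR\mu_1h}{4\ell\theta}\ge\frac c{48}\,\mathcal B(t).$$

The theorem follows with $c_0=c/48$. □

Thus, in the range of Theorem 11, $\mathcal B(t)$ is within absolute constants of the smallest distribution-free bound on the gap that is valid for all normalised weights with the given spectrum and training error at most $t$. The same family shows that neither leading constant of Theorem 10 can be lowered, however large the other is made.

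**Proposition 12** *Let $c_1,c_2\ge0$ be constants. Suppose that for all bounded kernels, all $\mathcal D$, all $k$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ every normalised $W$ satisfies*

$$\Delta\le c_1\frac A\ell\sqrt{\sum_i\kappa(x_i)^2}+c_2RA\sqrt{\frac{\ln(1/\delta)}{2\ell}}+RA\,\varepsilon_\ell,$$

*where $A=\|W'W\|_F$ and $\varepsilon_\ell=o(\ell^{-1/2})$ does not depend on $W$ or the sample. Then $c_1\ge1/\sqrt2$ and $c_2\ge1$.*

*Proof* Take $R=1$, $k=m\ge2$ and $p$ uniform on $\{1,\dots,m\}$. Give $U$ the columns $\sqrt{(p(x)-\hat p(x))_+}\,e_x$, so that $\Delta/A=\|(p-\hat p)_+\|_2$. With probability tending to 1 as $\ell\to\infty$ we have $\hat{\mathbb E}[g]>0$. Rescaling $U$ then achieves (11) without changing $\Delta/A$.

By the central limit theorem, $\sqrt\ell\,\Delta/A$ converges in law to

$$Z_m=\Big(\frac1m\sum_{i=1}^m(G_i-\bar G)_+^2\Big)^{1/2},$$

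where the $G_i$ are independent standard normal variables with average $\bar G$. Hence, for all $m$ and $\delta$,

$$\mathbb P\big(Z_m>c_1+c_2\sqrt{\ln(1/\delta)/2}\big)\le\delta.$$

As $m\to\infty$, $Z_m\to1/\sqrt2$ in probability, and then letting $\delta\to1$ gives $c_1\ge1/\sqrt2$. The variable $Z_2$ has the law of $|G_1|/2$, whose upper $\delta$-quantile is asymptotic to $\sqrt{\ln(1/\delta)/2}$ as $\delta\to0$. This gives $c_2\ge1$. □

## 6 Conclusions

We have determined, up to an absolute constant, the worst-case generalisation gap of the KCCA pattern function in terms of the spectrum of the weights, the training error, the sample size and the confidence. Eigenvalues below the scale of the error enter quadratically, as in the Frobenius bound. Those above it enter linearly with a logarithmic factor of their own, and the confidence term involves only the largest eigenvalue. The upper bound extends to unbounded kernels, and for the Frobenius bound itself we have found the optimal leading constants.

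The optimality concerns bounds that, like (1), hold for all distributions and all normalised weights. A particular algorithm or kernel may do better. The constants in Theorem 7 and Corollary 8 have not been optimised, so Theorem 10 may be numerically smaller on modest samples. How well these bounds select the regularisation parameter on real data remains to be tested.
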